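\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{{\bf Proof:}}{~$\dashv$\medskip}
\def\N{\mathbb{N}}
\def\LIK{\mathbf{LIK}}
\def\LG{\mathbf{LIGrz.3}}
\def\Lf{\mathbf{L}_{\mathrm{fin}}}
\def\hd{\mathtt{hd}}
\def\cost{\mathtt{cost}}
\def\red{\mathtt{red}}
\def\code{\mathtt{code}}
\def\tk{\mathtt{tk}}
\def\Emb{\mathtt{Emb}}
\def\Step{\mathtt{Step}}
\def\All{\mathsf{All}\,}
\def\Some{\mathsf{Some}\,}
\def\eo{\varepsilon_{0}}
\def\Fless{\mathcal{F}_{<\varepsilon_{0}}}
\begin{document}
\title{The logic of Noetherian linear $\LIK4$-frames is decidable and $\mathbf{F}_{\eo}$-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We restrict the frames of the intuitionistic modal logic $\LIK4$ to those that are Noetherian and whose modal relation is a reflexive linear order on the successors of each world.
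The resulting logic has the finite frame property and is decidable.
However, it is $\mathbf{F}_{\eo}$-hard, and Peano arithmetic proves the termination of none of its decision procedures.
\end{abstract}
Lower bounds.
Finite frame property.
Hydra battles.

\section{Introduction}

Balbiani, Gencer and Tinchev~\cite{BGT} proved that $\LIK4$ has the finite frame property and is decidable.
We show that both results remain true over Noetherian linear frames, and that they then admit no bound which is provably total in Peano arithmetic.

Let $\LG$ be the set of formulas valid in all Noetherian linear frames, as defined in Section~\ref{s:semantics}.
It is an extension of $\LIK4$ and an intuitionistic counterpart of the classical logic $\mathbf{Grz.3}$.
We prove the following.
\begin{itemize}
\item $\LG$ has the finite frame property and is decidable.
\item There is a primitive recursive sequence of formulas $A_{\ell}\notin\LG$ such that every finite linear frame refuting $A_{\ell}$ has more than $F_{\eo}(\ell)$ worlds.
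\item $\LG$ is $\mathbf{F}_{\eo}$-hard, and no algorithm deciding it is provably total in Peano arithmetic.
The same two statements hold for the logic of all finite linear frames.
\end{itemize}
The lower bounds concern these semantically defined extensions of $\LIK4$, not $\LIK4$ itself.
We give neither an axiomatization nor a matching upper bound.

Section~\ref{s:words} studies bisimulations between words, on which all the proofs rest.
Sections~\ref{s:syntax} and~\ref{s:semantics} define the logic and compare it with earlier ones.
Sections~\ref{s:good} and~\ref{s:procedure} construct finite countermodels and a decision procedure.
Sections~\ref{s:spec}--\ref{s:conditions} show that a formula can compare two unbounded numbers written along the modal relation.
Sections~\ref{s:ordinals}--\ref{s:machines} use such comparisons to describe very long computations.
The main results are collected in Section~\ref{s:results}.

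\section{Some notations}

As in~\cite{BGT}, $(n)$ is the set $\{1,\ldots,n\}$ and $R(s)$ is the set of $R$-successors of $s$.

Alphabets and words are finite.
The empty word is $\Lambda$.
A word $u$ has length $|u|$, set of positions $(|u|)$ and letters $u_{1},u_{2},\ldots$
Its suffix starting at position $i$ is $u_{\geq i}$.
We put $\hd(u)=u_{1}$ when $u\neq\Lambda$, and $\hd(\Lambda)=\Lambda$.
A {\em subword}\/ is obtained by deleting arbitrary positions.

A word is {\em reduced}\/ if it is nonempty and any two consecutive letters in it differ.
For $u\neq\Lambda$, $\red(u)$ is the reduced word obtained by contracting each maximal block of equal letters to one letter.

\section{Bisimulations between words}\label{s:words}

Let $\Gamma,\Delta$ be alphabets, $\rho\subseteq\Gamma\times\Delta$, $u\in\Gamma^{*}$ and $v\in\Delta^{*}$.
A {\em $\rho$-bisimulation between $u$ and $v$}\/ is a relation $Z\subseteq(|u|)\times(|v|)$ such that
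\begin{description}
\item[(Z1)] if $iZj$ then $u_{i}\,\rho\,v_{j}$,
\item[(Z2)] if $iZj$ and $i\leq i'\leq|u|$ then $i'Zj'$ for some $j'\geq j$,
\item[(Z3)] if $iZj$ and $j\leq j'\leq|v|$ then $i'Zj'$ for some $i'\geq i$,
\item[(Z4)] every position of either word has a $Z$-partner.
\end{description}
It is {\em anchored}\/ if it contains $(1,1)$.
For relations containing $(1,1)$, (Z4) follows from (Z2) and (Z3).
If $u_{1}\,\rho\,v_{1}$ then adding $(1,1)$ to a $\rho$-bisimulation gives an anchored one.
A composition of bisimulations is a bisimulation for the composed relation on letters.

\begin{lemma}\label{l:fg}
There is a $\rho$-bisimulation between $u$ and $v$ if and only if there are nondecreasing functions $f:(|u|)\to(|v|)$ and $g:(|v|)\to(|u|)$ such that for all $i,j$,
$$u_{i}\,\rho\,v_{f(i)},\qquad u_{g(j)}\,\rho\,v_{j},\qquad g(f(i))\geq i,\qquad f(g(j))\geq j.$$
\end{lemma}
\begin{proof}
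Given a bisimulation, let $f$ and $g$ send each position to its last partner.
They are nondecreasing by (Z2) and (Z3), and the four conditions are immediate.

Given $f$ and $g$, let $iZj$ hold when $u_{i}\,\rho\,v_{j}$, $j\leq f(i)$ and $i\leq g(j)$.
Then $Z$ contains all pairs $(i,f(i))$ and $(g(j),j)$.
If $iZj$ and $i\leq i'$ then $j\leq f(i)\leq f(i')$, which gives (Z2).
The argument for (Z3) is symmetric.
\end{proof}

Now let $(P,\leq)$ be a finite partial order and $u,v\in P^{*}$.
We write $u\sqsubseteq v$ if there is a $\leq$-bisimulation between $u$ and $v$.
An {\em embedding}\/ of $u$ into $v$ is a nondecreasing, possibly non-injective, function $f:(|u|)\to(|v|)$ with $u_{i}\leq v_{f(i)}$ for all $i$.
We write $u\hookrightarrow v$ if there is one.
Both relations are transitive, and $u\sqsubseteq v$ implies $u\hookrightarrow v$.
Moreover, $\Lambda\sqsubseteq v$ holds only for $v=\Lambda$.

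\begin{lemma}\label{l:unfold}
Let $b\in P$.
Then $bu\sqsubseteq v$ if and only if $bu\hookrightarrow v$ and $v=v'v''$, where all letters of $v'$ are $\geq b$ and $u\sqsubseteq v''$.
\end{lemma}
\begin{proof}
Let $Z$ witness $bu\sqsubseteq v$.
By (Z3), the positions of $v$ having a partner $\geq2$ form a suffix $v''$.
Removing position $1$ of $bu$ from $Z$ leaves a bisimulation between $u$ and $v''$.
The other positions of $v$ are partners of $1$, so their letters are $\geq b$.

For the converse, regard the positions of $u$ and $v''$ as positions of $bu$ and $v$.
Let $f',g'$ be given by Lemma~\ref{l:fg} for $u\sqsubseteq v''$.
Extend $g'$ to $g$ by sending the positions of $v'$ to $1$.
The pointwise maximum of two embeddings is an embedding, so there is a greatest embedding $f$ of $bu$ into $v$.

The function equal to $f$ at $1$ and to $\max(f,f')$ elsewhere is an embedding.
Hence $f\geq f'$ on $u$.
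This gives $g(f(i))\geq i$ for all $i$, and $f(g(j))\geq j$ for $j$ in $v''$.
If $v'\neq\Lambda$ then extending $f'$ by $1\mapsto|v'|$ also gives an embedding.
Hence $f(g(j))=f(1)\geq j$ for $j$ in $v'$.
Lemma~\ref{l:fg} now applies.
\end{proof}

Let $P^{\infty}$ be $P$ with a new greatest element $\infty$.
For $a\in P^{\infty}$ and $p,u,v\in P^{*}$, we write $E(a,p,u,v)$ if
\begin{itemize}
\item $pu\hookrightarrow v$, and
\item $v=v'v''$, where all letters of $v'$ are $\geq a$ and $u\sqsubseteq v''$.
\end{itemize}
In particular, $E(\infty,p,u,v)$ means that $pu\hookrightarrow v$ and $u\sqsubseteq v$.\footnote{The relation $E$ describes what remains to be checked when two words are being read from left to right: $a$ is the last letter read in the lower word, and $p$ is a queue of letters still waiting for a partner in the upper word.}

\begin{lemma}\label{l:E}
Let $b\in P$ and $a\leq a'$ in $P^{\infty}$.
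\begin{enumerate}
\item $E(b,pb,u,v)$ if and only if $E(\infty,p,bu,v)$.
\item If $E(a',p',u,v)$ and $p$ is a subword of $p'$ then $E(a,p,u,v)$.
\item If $E(a,p,u,v)$ and $E(a',q,v,w)$ then $E(a,q,u,w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows from Lemma~\ref{l:unfold}, and item~2 from the definition.

For item~3, we have $qu\hookrightarrow qv\hookrightarrow w$.
Let $v=v'v''$ and $w=w'w''$ be the given factorizations, so that $u\sqsubseteq v''$ and $v'v''\sqsubseteq w''$.
Applying Lemma~\ref{l:unfold} once for each letter of $v'$, we obtain $w''=zz'$, where $v''\sqsubseteq z'$ and each letter of $z$ is above a letter of $v'$.
Thus all letters of $w'z$ are $\geq a$, and $u\sqsubseteq z'$.
\end{proof}

\section{Syntax}\label{s:syntax}

Formulas are built from a countably infinite set of atoms with $\rightarrow$, $\top$, $\bot$, $\wedge$, $\vee$, $\square$ and $\lozenge$.
The connective $\rightarrow$ binds least tightly, and an empty disjunction is $\bot$.
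The set of subformulas of $A$ is denoted $\Sigma_{A}$.

\section{Relational semantics}\label{s:semantics}

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation.
It is an {\em $\LIK4$-frame}\/ if $R$ is transitive and, whenever $s\leq t$,
\begin{itemize}
\item every $t'\in R(t)$ is $\geq$ some $s'\in R(s)$ ({\em downward confluence}),
\item every $s'\in R(s)$ is $\leq$ some $t'\in R(t)$ ({\em forward confluence}).
\end{itemize}
A {\em model}\/ assigns to each atom a set of worlds closed upwards under $\leq$.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are evaluated as usual, and
\begin{itemize}
\item $s\models B\rightarrow C$ when every $t\geq s$ satisfying $B$ satisfies $C$,
\item $s\models\square B$ when all worlds of $R(s)$ satisfy $B$,
\item $s\models\lozenge B$ when some world of $R(s)$ satisfies $B$.
\end{itemize}
On $\LIK4$-frames, the truth of every formula is preserved upwards along $\leq$.
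A frame {\em refutes}\/ $A$ if $A$ fails at some world of some model based on it.
Otherwise, $A$ is {\em valid}\/ in it.

These local clauses go back to Bo\v{z}i\'{c} and Do\v{s}en~\cite{BD}; see also~\cite{BGGO}.
By~\cite{BGT}, $\LIK4$ is the logic of all $\LIK4$-frames, and also of the finite ones.
For the finite frame property in the reflexive case, see~\cite{BDF}.

A {\em linear frame}\/ is an $\LIK4$-frame in which $R$ is a partial order and every set $R(s)$ is totally ordered by $R$.
In particular, $R$ is reflexive.
A linear frame is {\em Noetherian}\/ if it contains no sequence
$$s_{0}\,R\,t_{0}\leq s_{1}\,R\,t_{1}\leq s_{2}\,R\,t_{2}\leq\cdots$$
with $s_{k}\neq t_{k}$ for infinitely many $k$.\footnote{A finite linear frame need not be Noetherian: take two distinct worlds with $sRt$ and $t\leq s$.}
In that case, every nonempty subset of a set $R(s)$ has a last element with respect to $R$.
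This condition is the reflexive analogue of the one used for intuitionistic G\"odel--L\"ob logic by Das, van der Giessen and Marin~\cite{DGM}.

Let $\LG$ be the set of formulas valid in all Noetherian linear frames, and $\Lf$ the set of formulas valid in all finite linear frames.
Both contain $\LIK4$.

Three neighbouring logics have much smaller countermodels than those we shall meet.
When $\leq$ is the identity, the Noetherian linear frames are the frames of $\mathbf{Grz.3}$, where countermodels of linear size suffice~\cite{CZ}.
For $\LIK4$, a primitive recursive bound can be read off the count of labelled trees in~\cite{BGT}.
A bound of the same kind holds for intuitionistic temporal logic over expanding posets~\cite{BBDF}, where time is generated by a $\leq$-monotone successor function.
Linear frames need not have such a function: one world of $R(s)$ may lie below several worlds of $R(t)$, and conversely.
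Lemma~\ref{l:count} exploits this freedom.

The closest earlier lower bound is due to Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ}.
They proved that certain classical bimodal logics with expanding domains, over finite or Noetherian linear orders, are decidable by Kruskal's theorem and are not primitive recursive.
Hardness for $\mathbf{F}_{\eo}$ is known for priority channel systems~\cite{HSS} and for a temporal logic with a freeze quantifier and ordered data attributes~\cite{DT}.
We know of no earlier lower bound at this level for an intuitionistic modal logic in the language above.

The following construction will be used twice.
A {\em tree of words}\/ is a finite rooted tree in which each node $x$ carries a nonempty word $w^{x}$, and each edge from $x$ to a child $y$ carries a relation $Z_{xy}\subseteq(|w^{x}|)\times(|w^{y}|)$ satisfying (Z2) and (Z3).\footnote{A bisimulation between a suffix of $w^{x}$ and $w^{y}$ is such a relation, once its positions are shifted.}
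Its {\em frame}\/ has as worlds the pairs $(x,i)$ with $i\in(|w^{x}|)$.
We put $(x,i)R(y,j)$ when $x=y$ and $i\leq j$.
The relation $\leq$ is the least preorder such that $(x,i)\leq(y,j)$ whenever $iZ_{xy}j$.

\begin{lemma}\label{l:tree}
The frame of a tree of words is finite, linear and Noetherian.
\end{lemma}
\begin{proof}
Conditions (Z2) and (Z3) give the two confluence properties for the pairs generating $\leq$.
These properties are preserved by reflexive and transitive closure.
Every step along $R$ or $\leq$ between distinct worlds increases the pair (depth of the node, position) lexicographically.
The remaining requirements hold by definition.
\end{proof}

\section{Good words}\label{s:good}

A formula $A$ is fixed in this section and the next.

A {\em type}\/ is a set $a\subseteq\Sigma_{A}$ that respects the classical truth tables of $\top,\bot,\wedge,\vee$ on $\Sigma_{A}$, and contains $C$ whenever it contains $B\rightarrow C$ and $B$.
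Let $P$ be the set of types, ordered by inclusion.

A {\em defect}\/ of $a$ is a formula $B\rightarrow C\in\Sigma_{A}\setminus a$ such that $B\notin a$ or $C\in a$.
A type $c$ {\em repairs}\/ this defect if $a\subseteq c$, $B\in c$ and $C\notin c$.
Necessarily $c\neq a$.

For $a\in P$ and $e\in P\cup\{\Lambda\}$, the pair $(a,e)$ is {\em compatible}\/ if
\begin{itemize}
\item for $\square B\in\Sigma_{A}$: $\square B\in a$ iff $B\in a$ and ($e=\Lambda$ or $\square B\in e$),
\item for $\lozenge B\in\Sigma_{A}$: $\lozenge B\in a$ iff $B\in a$ or ($e\neq\Lambda$ and $\lozenge B\in e$).
\end{itemize}

{\em Good words}\/ over $P$ are generated by two rules.
\begin{itemize}
\item $\Lambda$ is good, with a derivation of cost $0$.
\item Suppose that $u$ is good and $(b,\hd(u))$ is compatible.
Suppose that for each defect $\delta$ of $b$, $v^{\delta}$ is a good word such that $bu\sqsubseteq v^{\delta}$ and $\hd(v^{\delta})$ repairs $\delta$.
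Then $bu$ is good.
The cost of this derivation is $1$ plus the sum of the costs of the derivations of $u$ and of the $v^{\delta}$.
\end{itemize}
Let $\cost(w)$ be the least cost of a derivation of $w$.
A good word {\em omits}\/ $A$ if it is nonempty and its first letter does not contain $A$.

\begin{lemma}\label{l:goodmodel}
If some good word omits $A$ then some finite Noetherian linear frame refutes $A$.
\end{lemma}
\begin{proof}
Build a tree of words with the given word at its root.
For each node $x$, position $i$ and defect $\delta$ of $w^{x}_{i}$, there is a good word $v$ such that $w^{x}_{\geq i}\sqsubseteq v$, $\hd(v)$ repairs $\delta$ and $\cost(v)<\cost(w^{x})$.
Give $x$ a child carrying $v$, and put on the edge an anchored bisimulation between $w^{x}_{\geq i}$ and $v$.
The tree is finite because costs decrease.

In its frame, the type $w^{x}_{i}$ of a world $(x,i)$ grows along $\leq$, by (Z1).
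Make an atom true at the worlds whose type contains it.
By induction on $B\in\Sigma_{A}$, $(x,i)\models B$ iff $B\in w^{x}_{i}$.
The modal cases follow from compatibility.
An implication belonging to a type belongs to all types above it, and so is true.
An implication outside $w^{x}_{i}$ fails at $(x,i)$ itself if it is not a defect, and at the first position of the corresponding child otherwise.
We conclude by Lemma~\ref{l:tree}.
\end{proof}

The converse is proved by selecting last points, a standard technique also used in~\cite{GKWZ}.
Our selection moves both up and down $\leq$, so its termination needs an argument.

\begin{lemma}\label{l:select}
If some Noetherian linear frame refutes $A$ then some good word omits $A$.
\end{lemma}
\begin{proof}
Let $s_{0}\not\models A$ in a model on such a frame.
Let $\lambda(s)$ be the type of all formulas of $\Sigma_{A}$ true at $s$.
For each $s$ and each defect $\delta$ of $\lambda(s)$, choose $r(s,\delta)\geq s$ whose type repairs $\delta$.

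We define a possibly infinite tree whose nodes are called {\em lines}.
Each line $x$ has an {\em origin}\/ $o_{x}\in W$, and the origin of the root is $s_{0}$.
For each $s\in R(o_{x})$ and each defect $\delta$ of $\lambda(s)$, the line $x$ has one child $y$, with {\em source}\/ $s_{y}=s$ and origin $o_{y}=r(s,\delta)$.

This tree has no infinite branch $x_{0},x_{1},\ldots$
Indeed, we would have $o_{x_{k}}\,R\,s_{x_{k+1}}\leq o_{x_{k+1}}$ for all $k$.
As the frame is Noetherian, $o_{x_{k}}=s_{x_{k+1}}$ for all large $k$.
The types of the origins would then increase strictly for ever.

Let $y$ be a line other than the root.
For $s\in R(s_{y})$, let $f_{y}(s)$ be the last $t\in R(o_{y})$ with $s\leq t$.
For $t\in R(o_{y})$, let $g_{y}(t)$ be the last $s\in R(s_{y})$ with $s\leq t$.
By confluence, these functions are defined and preserve $R$.
Moreover,
\begin{equation}\label{e:fg}
s\,R\,g_{y}(f_{y}(s))\qquad\text{and}\qquad t\,R\,f_{y}(g_{y}(t)).
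\end{equation}

A {\em point}\/ on $x$ is a pair $(x,s)$ with $s\in R(o_{x})$.
Let $\Pi$ be the least set of points that contains $(\text{root},s_{0})$ and is closed under the following rules, in which $y$ is a child of $x$.
\begin{description}
\item[(a)] From $(x,o_{x})$ obtain $(x,t)$, if for some $B\in\Sigma_{A}$ the world $t$ is the last one of $R(o_{x})$ where $B$ holds, or the last one where $B$ fails.
\item[(b)] From $(x,s_{y})$ obtain $(y,o_{y})$.
\item[(c)] From $(y,o_{y})$ and $(x,s)$, where $s_{y}Rs$, obtain $(y,f_{y}(s))$.
\item[(d)] From $(y,t)$ obtain $(x,g_{y}(t))$.
\end{description}

{\bf The set $\Pi$ is finite.}
Generate it in stages.
Each stage adds finitely many points, and each of them has a premise added at the preceding stage.
If $\Pi$ is infinite, K\H{o}nig's Lemma therefore gives pairwise distinct points $\pi_{0},\pi_{1},\ldots$, each being a premise of a rule whose conclusion is the next.

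Suppose that a point lies on $x$ or on a descendant of $x$.
Its {\em shadow on $x$}\/ is the world of $R(o_{x})$ obtained from its world by applying the functions $g_{y}$ along the path back to $x$.
If $\pi_{n}$ and $\pi_{n+1}$ both have shadows on $x$, then the first shadow is $R$-related to the second.
For (a), and for the first premise of (c), this holds because the $g_{y}$ preserve $R$.
For (b) we also use $s_{y}\,R\,g_{y}(o_{y})$, and for the second premise of (c) we also use~(\ref{e:fg}).
For (d) the two shadows are equal.

Call $x$ {\em persistent}\/ if all but finitely many $\pi_{n}$ have a shadow on $x$.
The root is persistent.
If $x$ is persistent then the shadows on $x$ are eventually constant, since the frame is Noetherian.
The points $\pi_{n}$ being distinct, only finitely many of them lie on $x$ itself.
Consecutive points lie on equal or adjacent lines, so some child of $x$ is persistent.
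We obtain an infinite branch of lines, which is impossible.

{\bf Extraction of a good word.}
Consider the finitely many lines $x$ with $(x,o_{x})\in\Pi$.
Let $\Pi_{x}=\{s:(x,s)\in\Pi\}$, and let $w^{x}$ list the types of the worlds of $\Pi_{x}$ in the order $R$.
By (a) and linearity, the truth of $\square B$ and $\lozenge B$ at $s\in\Pi_{x}$, for $B\in\Sigma_{A}$, can be computed within $\Pi_{x}\cap R(s)$.
So each letter of $w^{x}$ is compatible with the next, and the last letter with $\Lambda$.

Let $s\in\Pi_{x}$, let $\delta$ be a defect of $\lambda(s)$, and let $y$ be the corresponding child.
By (b), $w^{y}$ is defined, and its first letter repairs $\delta$.
By (c) and (d), $f_{y}$ and $g_{y}$ restrict to functions between $\Pi_{x}\cap R(s)$ and $\Pi_{y}$.
By~(\ref{e:fg}) and Lemma~\ref{l:fg}, the suffix of $w^{x}$ starting at $s$ is $\sqsubseteq w^{y}$.
By induction from the leaves, and then on the length of suffixes, all suffixes of all the $w^{x}$ are good.
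The word at the root omits $A$.
\end{proof}

\section{A decision procedure}\label{s:procedure}

We search for a good word and its witnesses simultaneously, one letter at a time.
The search is cut off as for well-structured transition systems~\cite{FS}, by means of Kruskal's theorem.
That theorem plays a similar role in~\cite{GKWZ} and, for $\mathbf{IK4}$, in~\cite{FD,Piazza}.

A {\em configuration}\/ is a finite rooted tree whose nodes $x$ carry triples
$$(a_{x},e_{x},p_{x})\in P^{\infty}\times(P\cup\{\Lambda\})\times P^{*}$$
such that $a_{x}\leq a_{y}$ whenever $y$ is a child of $x$.
A {\em realization}\/ assigns to each node a good word $w^{x}$ so that
\begin{itemize}
\item $\hd(w^{x})=e_{x}$ for all $x$,
\item $E(a_{x},p_{y},w^{x},w^{y})$ whenever $y$ is a child of $x$.
\end{itemize}
Its cost is $\sum_{x}\cost(w^{x})$.
Let $\mu(\mathcal{C})$ be the least cost of a realization of $\mathcal{C}$, or $\omega$ if there is none.

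A configuration is {\em initial}\/ if it has a single node, carrying $(\infty,e,\Lambda)$ for a type $e$ with $A\notin e$.
It is {\em final}\/ if $e_{x}=\Lambda$ for all nodes and $p_{x}=\Lambda$ for all nodes other than the root.
Thus $\mathcal{C}$ is final exactly when $\mu(\mathcal{C})=0$.

A {\em move at $x$}\/ is possible if $e_{x}$ is a type $b$, and either $x$ is the root or its parent $x'$ satisfies $a_{x'}\leq b$.
It consists of the following changes:
\begin{enumerate}
\item set $a_{x}$ to $b$, and set $a_{z}$ to $\infty$ for all proper descendants $z$ of $x$,
\item set $e_{x}$ to some $e$ such that $(b,e)$ is compatible,
\item delete from $p_{x}$ its longest prefix made of letters $\leq b$,
\item append $b$ to $p_{y}$, for each child $y$ of $x$,
\item for each defect $\delta$ of $b$, give $x$ a new child carrying $(\infty,c,b)$, where $c$ is some type repairing $\delta$.
\end{enumerate}
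The result $\mathcal{C}'$ is again a configuration, and we write $\mathcal{C}\Rightarrow\mathcal{C}'$.
Each configuration allows finitely many moves.

\begin{lemma}\label{l:back}
If $\mathcal{C}\Rightarrow\mathcal{C}'$ and $\mu(\mathcal{C}')<\omega$ then $\mu(\mathcal{C})<\omega$.
\end{lemma}
\begin{proof}
Let the move be at $x$, with letter $b$.
Take a realization of $\mathcal{C}'$, with word $u$ at $x$.
Replace $u$ by $bu$ and remove the new children.

For each new child $y$ we had $E(b,b,u,w^{y})$.
By Lemma~\ref{l:E}(1), $bu\sqsubseteq w^{y}$.
Hence $bu$ is good.
For each old child $y$, the same item gives $E(\infty,p_{y},bu,w^{y})$.
By Lemma~\ref{l:E}(2), the requirements of $\mathcal{C}$ therefore hold on all edges of the subtree of $x$.

If $x$ has a parent $x'$, then $b\geq a_{x'}$ may be added to the first factor of $u$, and the deleted prefix of $p_{x}$ may be sent to this $b$.
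So the requirement on the edge into $x$ holds.
No other edge is affected.
\end{proof}

\begin{lemma}\label{l:progress}
If $0<\mu(\mathcal{C})<\omega$ then $\mathcal{C}\Rightarrow\mathcal{C}'$ for some $\mathcal{C}'$ with $\mu(\mathcal{C}')<\mu(\mathcal{C})$.
\end{lemma}
\begin{proof}
Take a realization of least cost.
Call the root {\em ready}\/ if its word is nonempty.
Call a node $y$ with parent $y'$ {\em ready}\/ if $w^{y'}\not\sqsubseteq w^{y}$.
If no node were ready, all words would be empty and the cost would be $0$.
So there is a ready node $x$ with no ready proper descendant.

The word $w^{x}$ has the form $bu$.
This is clear for the root.
If $x$ has a parent $x'$, then $w^{x}=v'v''$ with $w^{x'}\sqsubseteq v''$ and all letters of $v'$ above $a_{x'}$.
Readiness forces $v'\neq\Lambda$, so that also $b\geq a_{x'}$.

Let the words $v^{\delta}$ come from a derivation of $bu$ of least cost.
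Make the move at $x$ that chooses $\hd(u)$ and the types $\hd(v^{\delta})$.
Assign $u$ to $x$ and the $v^{\delta}$ to the new children, and keep the other words.
The total cost decreases.
It remains to check the edges.

No proper descendant of $x$ was ready, so every old edge from $z$ to $y$ in the subtree of $x$ satisfied $E(\infty,p_{y},w^{z},w^{y})$.
For $z\neq x$ this is the new requirement.
For $z=x$ it gives the new requirement by Lemma~\ref{l:E}(1).
That item also handles the new children, since $E(\infty,\Lambda,bu,v^{\delta})$.

For the edge into $x$, deleting the first letter of $v'$ gives the required factorization of $u$.
Let $p'$ be what remains of $p_{x}$.
We need $p'w^{x'}\hookrightarrow u$.
If $p'=\Lambda$, this follows from $w^{x'}\sqsubseteq v''$.
Otherwise the first letter of $p'$ is not $\leq b$, so any embedding of $p_{x}w^{x'}$ into $bu$ sends all of $p'w^{x'}$ into $u$.
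\end{proof}

Write $\mathcal{C}\preceq\mathcal{C}'$ if there is an injection $h$ from the nodes of $\mathcal{C}$ to those of $\mathcal{C}'$ such that
\begin{itemize}
\item $h(y)$ is a proper descendant of $h(x)$ whenever $y$ is a child of $x$,
\item $a_{x}=a'_{h(x)}$, $e_{x}=e'_{h(x)}$, and $p_{x}$ is a subword of $p'_{h(x)}$.
\end{itemize}
Words over a finite alphabet are well-quasi-ordered by the subword relation~\cite{Higman}.
Finite trees with labels in a well-quasi-order are well-quasi-ordered by homeomorphic embedding~\cite{Kruskal}.
Hence, in every infinite sequence of configurations, there are $i<j$ with $\mathcal{C}_{i}\preceq\mathcal{C}_{j}$.

\begin{lemma}\label{l:mono}
If $\mathcal{C}\preceq\mathcal{C}'$ then $\mu(\mathcal{C})\leq\mu(\mathcal{C}')$.
\end{lemma}
\begin{proof}
Given a realization of $\mathcal{C}'$, assign $w^{h(x)}$ to $x$.
As $h$ is injective, the cost does not increase.
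Let $y$ be a child of $x$, and let $z_{0},\ldots,z_{k}$ be the path from $h(x)$ to $h(y)$.
We have $a_{x}=a'_{z_{0}}\leq a'_{z_{i}}$ for all $i$.
By Lemma~\ref{l:E}(3) and induction, $E(a_{x},p'_{z_{i}},w^{z_{0}},w^{z_{i}})$ for all $i\in(k)$.
Take $i=k$ and apply Lemma~\ref{l:E}(2).
\end{proof}

\begin{lemma}\label{l:decide}
Given $A$, one can decide whether some good word omits $A$.
\end{lemma}
\begin{proof}
Such a word exists exactly when some initial configuration has a realization.
List all sequences $\mathcal{C}_{0}\Rightarrow\cdots\Rightarrow\mathcal{C}_{n}$ in which $\mathcal{C}_{0}$ is initial and $\mathcal{C}_{i}\not\preceq\mathcal{C}_{j}$ for all $i<j$.
They form a finite union of computable, finitely branching trees without infinite branches, so the listing terminates.
Answer positively if one of them ends in a final configuration.

A positive answer is correct by Lemma~\ref{l:back}.
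Conversely, suppose that an initial configuration has a realization.
Lemma~\ref{l:progress} gives a sequence of moves to a final configuration along which $\mu$ strictly decreases.
By Lemma~\ref{l:mono}, this sequence is listed.
\end{proof}

\section{Specifications}\label{s:spec}

We turn to the lower bound.
Its first step is a language describing the words that can be read along $R$.

The {\em specifications over an alphabet $\Gamma$}\/ are given by
$$\varphi::=S\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\All\varphi\mid\Some\varphi\mid\langle\rho\rangle\psi,$$
where $S\subseteq\Gamma$, $\Delta$ is any alphabet, $\rho\subseteq\Gamma\times\Delta$ and $\psi$ is a specification over $\Delta$.
They are evaluated on words $u\in\Gamma^{+}$.
The connectives $\wedge$ and $\vee$ are classical, and
\begin{itemize}
\item $u\Vdash S$ when $u_{1}\in S$,
\item $u\Vdash\All\varphi$ when all nonempty suffixes of $u$ satisfy $\varphi$,
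\item $u\Vdash\Some\varphi$ when some nonempty suffix of $u$ satisfies $\varphi$,
\item $u\Vdash\langle\rho\rangle\psi$ when there is an anchored $\rho$-bisimulation between $u$ and some $v\Vdash\psi$.
\end{itemize}
The last operator is a form of existential bisimulation quantifier; see~\cite{French}.

When translating a specification, we first rename letters so that $\Gamma$ and the alphabets $\Delta$ introduced by its occurrences of $\langle\cdot\rangle$ are pairwise disjoint.
Take an atom $p_{a}$ for each letter $a$, and put
$$U_{\Delta}=\square\bigvee_{b\in\Delta}p_{b},\qquad
D_{\Delta}=\lozenge\bigvee_{\substack{b,b'\in\Delta\\ b\neq b'}}(p_{b}\wedge p_{b'}),\qquad
D_{\rho}=\lozenge\bigvee_{(a,b)\in(\Gamma\times\Delta)\setminus\rho}(p_{a}\wedge p_{b}).$$
The truth of $\varphi$ will be represented by the {\em failure}\/ of the formula $\varphi^{\circ}$ defined by
$$S^{\circ}=\bigvee_{a\in\Gamma\setminus S}p_{a},\qquad
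(\varphi\wedge\psi)^{\circ}=\varphi^{\circ}\vee\psi^{\circ},\qquad
(\varphi\vee\psi)^{\circ}=\varphi^{\circ}\wedge\psi^{\circ},$$
$$(\All\varphi)^{\circ}=\lozenge\varphi^{\circ},\quad
(\Some\varphi)^{\circ}=\square\varphi^{\circ},\quad
(\langle\rho\rangle\psi)^{\circ}=U_{\Delta}\rightarrow\psi^{\circ}\vee D_{\Delta}\vee D_{\rho}.$$
Let $A_{\varphi}$ be $U_{\Gamma}\rightarrow\varphi^{\circ}\vee D_{\Gamma}$.

In a model on a finite linear frame, let $s=s_{1},\ldots,s_{n}$ enumerate $R(s)$ in the order $R$.
We say that $s$ {\em spells}\/ $u\in\Gamma^{n}$ if for all $i\in(n)$ and $a\in\Gamma$, $s_{i}\models p_{a}$ iff $a=u_{i}$.
Then $s_{i}$ spells $u_{\geq i}$.
The world $s$ spells some word over $\Gamma$ exactly when $s\models U_{\Gamma}$ and $s\not\models D_{\Gamma}$.

\begin{lemma}\label{l:read}
If a linear frame with $N<\omega$ worlds refutes $A_{\varphi}$ then some word of length at most $N$ satisfies $\varphi$.
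\end{lemma}
\begin{proof}
It is enough to show, by induction on $\varphi$, that $u\Vdash\varphi$ whenever $s$ spells $u$ and $s\not\models\varphi^{\circ}$.
Only the case of $\langle\rho\rangle\psi$ is not immediate.

In that case, some $t\geq s$ satisfies $U_{\Delta}$ and none of $\psi^{\circ},D_{\Delta},D_{\rho}$.
So $t$ spells a word $v$, and $v\Vdash\psi$ by induction.
Let $iZj$ hold when $s_{i}\leq t_{j}$.
This relation contains $(1,1)$ and satisfies (Z2) and (Z3) by confluence.
If $iZj$ then $t_{j}\models p_{u_{i}}\wedge p_{v_{j}}$.
Since $t\not\models D_{\rho}$, (Z1) follows.
\end{proof}

\begin{lemma}\label{l:write}
If some word satisfies $\varphi$ then some finite Noetherian linear frame refutes $A_{\varphi}$.
\end{lemma}
\begin{proof}
We build a tree of words in which each node $x$ also carries a specification $\varphi^{x}$ satisfied by $w^{x}$.
The root carries $\varphi$ and the given word.
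Call an occurrence of a subspecification of $\varphi^{x}$ {\em outer}\/ if it is not in the scope of any $\langle\cdot\rangle$.
For each outer occurrence $\langle\rho\rangle\psi$ and each $i$ with $w^{x}_{\geq i}\Vdash\langle\rho\rangle\psi$, give $x$ a child carrying $\psi$ and a witnessing word.
Put the witnessing bisimulation on the edge.
This tree is finite.

In its frame, make $p_{a}$ true at the worlds that are $\geq$ some $(x,i)$ with $w^{x}_{i}=a$.
The alphabets along a branch are disjoint, so $(x,i)$ spells $w^{x}_{\geq i}$.
For the same reason, if $y$ is a child of $x$ and $a$ is in the alphabet of $x$, then $(y,j)\models p_{a}$ only if $a=w^{x}_{i}$ for some $i$ with $iZ_{xy}j$.
By (Z1), $(y,1)\not\models D_{\rho}$ for the relation $\rho$ of that edge.

By induction on $\chi$, for all nodes $x$ and outer occurrences $\chi$ in $\varphi^{x}$, if $w^{x}_{\geq i}\Vdash\chi$ then $(x,i)\not\models\chi^{\circ}$.
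For $\chi=\langle\rho\rangle\psi$, the implication fails at the first world of the corresponding child.
The other cases are immediate.
So $A_{\varphi}$ fails at the first world of the root, and Lemma~\ref{l:tree} applies.
\end{proof}

\section{Definable languages}\label{s:definable}

\begin{lemma}\label{l:stutter}
Let $u,v\in\Gamma^{+}$.
There is an anchored $=$-bisimulation between $u$ and $v$ if and only if $\red(u)=\red(v)$.
In that case, $u$ and $v$ satisfy the same specifications.
\end{lemma}
\begin{proof}
Given a bisimulation, the functions of Lemma~\ref{l:fg} show that each of $\red(u)$ and $\red(v)$ is a subword of the other.
Conversely, if $\red(u)=\red(v)$, relate all positions lying in corresponding blocks.

The last statement is proved by induction on specifications.
For $\mathsf{All}$ and $\mathsf{Some}$, note that if $iZj$ then $Z$ restricts to an anchored bisimulation between $u_{\geq i}$ and $v_{\geq j}$.
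For $\langle\rho\rangle$, compose bisimulations.
\end{proof}

A specification $\varphi$ {\em defines}\/ $L\subseteq\Gamma^{+}$ if for every {\em reduced}\/ word $u$, $u\Vdash\varphi$ iff $u\in L$.
Definable languages are closed under finite unions and intersections.
If $\varphi$ defines $L$ and $S\subseteq\Gamma$, then $\All((\Gamma\setminus S)\vee\varphi)$ defines
$$[S]L=\{u\in\Gamma^{+}:u_{\geq i}\in L\text{ whenever }u_{i}\in S\}.$$

\begin{lemma}\label{l:regular}
Regular subsets of $\Gamma^{+}$ are definable.
If $L\subseteq\Delta^{+}$ is definable and $\pi:\Delta\to\Gamma$ is applied letter by letter, then $\pi(L)$ is definable.
\end{lemma}
\begin{proof}
For any $\pi:\Delta\to\Gamma$, let $\rho_{\pi}=\{(\pi(b),b):b\in\Delta\}$.
By Lemma~\ref{l:stutter}, for reduced $u$,
\begin{equation}\label{e:proj}
u\Vdash\langle\rho_{\pi}\rangle\psi\quad\text{iff}\quad u=\red(\pi(v))\text{ for some }v\Vdash\psi.
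\end{equation}

First, let $a\neq b$ be in $\Gamma$.
Let $\Delta$ be the union of $S_{1}=\{(a,1)\}$, $S_{2}=\{(b,2)\}$ and $S_{3}=\Gamma\times\{3\}$, and let $\pi$ be the first projection.
The specification
$$S_{1}\wedge\Some S_{2}\wedge\All(S_{1}\vee\All(S_{2}\cup S_{3}))\wedge\All((S_{1}\cup S_{2})\vee\All S_{3})$$
holds exactly on $S_{1}^{+}S_{2}^{+}S_{3}^{*}$.
By~(\ref{e:proj}), prefixing it with $\langle\rho_{\pi}\rangle$ gives a specification $\nu_{ab}$ defining $ab\Gamma^{*}$.

Next, consider a {\em local}\/ language: the set of words with first letter in $S$, last letter in $S'$ and all pairs of consecutive letters in $D\subseteq\Gamma^{2}$.
It is defined by\footnote{An empty disjunction of specifications is the specification $\emptyset$.}
$$S\wedge\All\Big(\bigvee_{a\in S'}\All\{a\}\ \vee\bigvee_{(a,b)\in D,\ a\neq b}\nu_{ab}\Big).$$

Now let $\pi$ be arbitrary and let $\psi$ define $L$.
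Let $\chi$ define the local language of all $v$ such that $\pi(v)$ is reduced.
We claim that $\langle\rho_{\pi}\rangle(\psi\wedge\chi)$ defines $\pi(L)$.
If $u=\pi(v)$ is reduced and $v\in L$, then $v$ is reduced and satisfies $\psi\wedge\chi$.
Conversely, let $u=\red(\pi(v))$ with $v\Vdash\psi\wedge\chi$.
By Lemma~\ref{l:stutter}, we may replace $v$ by $\red(v)$.
Then $v\in L$ and $\pi(v)$ is reduced, so $u=\pi(v)$.

Finally, a regular subset of $\Gamma^{+}$ is the letter-by-letter image of the local language of accepting transition sequences of an automaton.
\end{proof}

The next lemma is the central step.
It shows that the two confluence conditions can compare unbounded numbers.

\begin{lemma}[Counting Lemma]\label{l:count}
Let $S,S'\subseteq\Gamma$.
The following language is definable: the set of words in which every position with a letter in $S$ strictly precedes every position with a letter in $S'$, and there are at most as many positions of the first kind as of the second.
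\end{lemma}
\begin{proof}
We annotate letters with marks from $\{o,\beta_{0},\beta_{1},\gamma_{0},\gamma_{1}\}$.
Subscripts of marks, and of the letters $\mathsf{b},\mathsf{c}$ below, are read modulo $2$.
Call an annotated word {\em proper}\/ if its first mark is not a $\beta$, all $\beta$'s precede all $\gamma$'s, its $k$-th $\beta$ is $\beta_{k}$ and its $k$-th $\gamma$ is $\gamma_{k}$.

Let $\Delta=\{\mathsf{e},\mathsf{b}_{0},\mathsf{b}_{1},\mathsf{c}_{0},\mathsf{c}_{1}\}$.
Let $\rho$ relate annotated letters to letters of $\Delta$ according to their marks:
$$\begin{array}{c|l}
\text{mark}&\text{related letters}\\\hline
\beta_{k}&\mathsf{b}_{k}\\
\gamma_{k}&\mathsf{e},\ \mathsf{b}_{0},\ \mathsf{b}_{1},\ \mathsf{c}_{k}\\
o&\mathsf{e},\ \mathsf{b}_{0},\ \mathsf{b}_{1}
\end{array}$$
The words $v^{m}=\mathsf{e}\,\mathsf{c}_{1}\mathsf{b}_{1}\,\mathsf{c}_{2}\mathsf{b}_{2}\cdots\mathsf{c}_{m}\mathsf{b}_{m}$, for $m\geq0$, are reduced and form a regular language.
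Let $\psi$ define it.
We claim that a proper word $u$, with $n_{\beta}$ marks $\beta$ and $n_{\gamma}$ marks $\gamma$, satisfies $\langle\rho\rangle\psi$ iff $n_{\beta}\leq n_{\gamma}$.

Suppose $u\Vdash\langle\rho\rangle\psi$.
By Lemma~\ref{l:stutter} and composition, there is a $\rho$-bisimulation between $u$ and some $v^{m}$.
Take $f,g$ as in Lemma~\ref{l:fg}.
The function $f$ sends $\beta$'s to $\mathsf{b}$'s.
It does so injectively, because it is nondecreasing and consecutive $\beta$'s have different subscripts.
Likewise, $g$ sends $\mathsf{c}$'s injectively to $\gamma$'s.
Hence $n_{\beta}\leq m\leq n_{\gamma}$.

Suppose $m=n_{\beta}\leq n_{\gamma}$.
If $m=0$, relate every position of $u$ to the only position of $v^{0}$.
Otherwise, define $f$ and $g$ between $u$ and $v^{m}$ as follows.
\begin{itemize}
\item If the first $\beta$ at or after $i$ is the $k$-th one, then $f(i)=2k+1$.
If there is no such $\beta$, then $f(i)=2m+1$.
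\item $g(1)=1$ and $g(2m+1)=|u|$.
Any other position $2k$ or $2k+1$ is sent to the position of the $k$-th $\gamma$.
\end{itemize}
These functions are nondecreasing.
They respect $\rho$, since neither the first nor the last mark of $u$ is a $\beta$.
For $j\geq2$, the position $g(j)$ lies after all $\beta$'s.
This gives $f(g(j))=2m+1\geq j$, and also $g(f(i))\geq i$ whenever a $\beta$ occurs at or after $i$.
For the other $i$ we have $g(f(i))=|u|$, and $f(g(1))\geq1$ is trivial.
Lemma~\ref{l:fg} gives a bisimulation, which can be anchored because $u_{1}\,\rho\,\mathsf{e}$.
The claim is proved.

Now consider the proper annotated words in which the $S$-positions strictly precede the $S'$-positions, and which are marked as follows.
The $\beta$'s mark exactly the $S$-positions and the $\gamma$'s exactly the $S'$-positions, with one exception.
If the first letter is in $S$, then an $S'$-position must exist, and the first position of each kind is marked $o$.
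These words form a regular language.
Intersect it with the set of words satisfying $\langle\rho\rangle\psi$, and erase the marks.
By the claim, we obtain the language of the statement.
It is definable by Lemma~\ref{l:regular}.
\end{proof}

\section{Conditions}\label{s:conditions}

We now package these closure properties as a logic.
A {\em condition over $\Gamma$}\/ is evaluated on a word in $\Gamma^{+}$, its variables $X,Y,\ldots$ denoting sets of positions.
The basic conditions are
\begin{itemize}
\item all formulas of monadic second-order logic (MSO), with the order and the letter predicates, whose free variables are set variables,
\item $X\trianglelefteq Y$, meaning that every element of $X$ is smaller than every element of $Y$, and $|X|\leq|Y|$.
\end{itemize}
Conditions are closed under $\wedge$, $\vee$, $\exists X$ and $[X]$.
Here $[X]\theta$ holds in $u$ if for every $i\in X$, $\theta$ holds in $u_{\geq i}$, all sets being restricted to that suffix.
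Negation is available only inside MSO formulas.

\begin{lemma}\label{l:reduction}
There is a primitive recursive function sending each condition $\theta$ without free variables, given with its alphabet, to a formula $A_{\theta}$ such that
\begin{enumerate}
\item if $\theta$ holds in some word then some finite Noetherian linear frame refutes $A_{\theta}$,
\item if a linear frame with $N<\omega$ worlds refutes $A_{\theta}$ then $\theta$ holds in a word of length at most $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be a finite set of variables.
A word over $\Gamma\times\{0,1\}^{V}\times\{0,1\}$ represents a word over $\Gamma$ and values for the variables of $V$; the last component is ignored.
We show by induction on a condition that, for every $V$ containing its free variables, the representations satisfying it form a definable language.

An MSO formula yields a regular language~\cite{Buchi}, and Lemma~\ref{l:regular} applies.
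For $\trianglelefteq$, use Lemma~\ref{l:count}.
For $\exists X$, rename $X$ so that $X\notin V$ and use closure under images.
For $\wedge$, $\vee$ and $[X]$, use intersections, unions and the operation $[S]L$.
The translation of MSO into automata is primitive recursive, and so are all our constructions.

For $V=\emptyset$, we get a specification $\varphi$ over $\Gamma\times\{0,1\}$.
Put $A_{\theta}=A_{\varphi}$.
Any word over $\Gamma$ has a reduced representation, obtained by alternating the last component.
So item~1 follows from Lemma~\ref{l:write}.
Item~2 follows from Lemmas~\ref{l:read} and~\ref{l:stutter}.
\end{proof}

We shall write MSO-definable sets in place of variables.
Each such set abbreviates a fresh variable, quantified existentially at that place and fixed by its MSO definition.
Case distinctions on MSO properties are also allowed, being disjunctions of conjunctions.

\section{Ordinals}\label{s:ordinals}

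We follow the conventions of Schmitz~\cite{Schmitz}.
When a nonzero ordinal below $\eo$ is written $\gamma+\omega^{\delta}$, it is understood that all exponents in the Cantor normal form of $\gamma$ are at least $\delta$.
Fundamental sequences are given, for limit $\lambda$, by
$$(\gamma+\omega^{\delta+1})(y)=\gamma+\omega^{\delta}\cdot(y+1),\qquad(\gamma+\omega^{\lambda})(y)=\gamma+\omega^{\lambda(y)},$$
and by $\eo(0)=\omega$ and $\eo(y+1)=\omega^{\eo(y)}$.
The fast-growing functions and the Hardy functions are given by
$$\begin{array}{lll}
F_{0}(y)=y+1,&F_{\alpha+1}(y)=F_{\alpha}^{y+1}(y),&F_{\lambda}(y)=F_{\lambda(y)}(y),\\[2pt]
H^{0}(y)=y,&H^{\alpha+1}(y)=H^{\alpha}(y+1),&H^{\lambda}(y)=H^{\lambda(y)}(y).
\end{array}$$
Let $\Fless$ be the class of functions computable in time bounded by a finite iterate of some $F_{\alpha}$ with $\alpha<\eo$.
The class $\mathbf{F}_{\eo}$ consists of the problems decidable in time $F_{\eo}(p(n))$ for some $p\in\Fless$.
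Hardness for it refers to many-one reductions in $\Fless$.

We use the following facts from~\cite{Schmitz} and~\cite[Chapter~4]{SW}.
\begin{description}
\item[(F1)] $H^{\omega^{\alpha}}=F_{\alpha}$ for all $\alpha<\eo$.
\item[(F2)] $\Fless$ contains the primitive recursive functions and is closed under composition.
Each of its members is eventually bounded by $F_{\eo}$.
\item[(F3)] If $f,p\in\Fless$ then $f\circ F_{\eo}\circ p\leq F_{\eo}\circ p'$ for some $p'\in\Fless$~\cite[Lemma~4.6]{Schmitz}.
\item[(F4)] Every computable function that is provably total in Peano arithmetic belongs to $\Fless$.
\end{description}

We also need a variant of fundamental sequences.
For $\alpha=\gamma+\omega^{\delta}$ and $n\geq1$, put
$$\alpha[n]=\gamma\ \text{ if }\delta=0,\qquad\alpha[n]=\gamma+\omega^{\delta[n]}\cdot n\ \text{ if }\delta>0.$$
Let $c(\beta)$ be the largest coefficient occurring at any depth in the Cantor normal form of $\beta$, with $c(0)=0$.
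An induction shows that $c(\lambda(y))\leq\max(c(\lambda),y+1)$ for limit $\lambda<\eo$.
The next lemma is a standard property of such sequences.

\begin{lemma}\label{l:norm}
If $\beta<\alpha<\eo$ and $c(\beta)<n$ then $\beta\leq\alpha[n]$.
\end{lemma}
\begin{proof}
We argue by induction on $\alpha=\gamma+\omega^{\delta}$.
The case $\beta\leq\gamma$ is clear.
Otherwise, $\beta=\gamma+\omega^{\zeta}\cdot k+\beta'$ with $\zeta<\delta$, $k\geq1$ and $\beta'<\omega^{\zeta}$.
Then $k<n$ and $c(\zeta)<n$.
By induction $\zeta\leq\delta[n]$, so $\beta<\gamma+\omega^{\zeta}\cdot(k+1)\leq\alpha[n]$.
\end{proof}

\section{Hydras}\label{s:hydras}

The relation $\trianglelefteq$ can only say that a later number is at least as large as an earlier one.
We therefore need a long process that is not shortened when numbers grow by mistake.
Ours is a variant of the hydra battles of Kirby and Paris~\cite{KP}.
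The use of error-tolerant Hardy computations for lower bounds comes from work on lossy systems~\cite{HSS,Schnoebelen}.
The definitions below are chosen so that no matching between the children of two hydras has to be injective.

A {\em hydra of level $d$}\/ is a finite sequence whose entries are {\em ticks}\/ $\bullet$ or, if $d>0$, hydras of level $d-1$.
Entries of the second kind are its {\em children}.
Let $\|T\|$ be the number of entries of $T$ that are ticks.
The {\em weight}\/ of a child is the number of ticks of $T$ to its right.

The ordinal of $T$ is defined recursively, with $\max\emptyset=0$, by
$$o(T)=\omega^{\eta_{1}(T)}+\cdots+\omega^{\eta_{\|T\|}(T)},$$
$$\eta_{k}(T)=\max\{o(U):U\text{ is a child of }T\text{ of weight}\geq k\}.$$
The exponents are nonincreasing, and $o(T)=0$ iff $\|T\|=0$.

If $\|T\|>0$, let $T^{-}$ be $T$ without its first tick.
A child $U$ of such a $T$ is {\em active}\/ if it precedes that tick and $\|U\|>0$.
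For $k\leq\|T^{-}\|$, the same children have weight at least $k$ in $T$ and in $T^{-}$.
Hence
\begin{equation}\label{e:last}
o(T)=o(T^{-})+\omega^{\delta},\quad\text{where }\delta=\eta_{\|T\|}(T)=\max\{o(U):U\text{ is active}\}.
\end{equation}

For hydras $T,T'$ of the same level and $n\geq1$, we define two relations by recursion on the level.
\begin{itemize}
\item $T\preccurlyeq T'$ if $\|T\|\leq\|T'\|$ and, for each child $U$ of $T$, some child $U'$ of $T'$ of at least the same weight satisfies $U\preccurlyeq U'$.
\item $T\to_{n}T'$ if $\|T\|>0$, $T^{-}\preccurlyeq T'$ and, for each active child $U$ of $T$, some child $U'$ of $T'$ of weight at least $\|T^{-}\|+n$ satisfies $U\to_{n}U'$.
\end{itemize}
The relation $\preccurlyeq$ is reflexive.

\begin{lemma}\label{l:slow}
If $T\to_{n}T'$ then $o(T')\geq o(T)[n]$.
\end{lemma}
\begin{proof}
By induction on the level, $T\preccurlyeq T'$ implies $\eta_{k}(T)\leq\eta_{k}(T')$ for all $k\leq\|T\|$, and therefore $o(T)\leq o(T')$.

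The lemma is proved by a second induction on the level.
Let $m=\|T^{-}\|$ and let $\delta$ be as in~(\ref{e:last}).
If $\delta=0$ then $o(T)[n]=o(T^{-})\leq o(T')$.
Otherwise, take an active child $U$ with $o(U)=\delta$.
The corresponding $U'$ has weight at least $m+n$, and $o(U')\geq\delta[n]$ by induction.
So $\|T'\|\geq m+n$ and $\eta_{k}(T')\geq\delta[n]$ for $m<k\leq m+n$.
For $k\leq m$, we have $\eta_{k}(T')\geq\eta_{k}(T^{-})$.
Comparing term by term, $o(T')\geq o(T^{-})+\omega^{\delta[n]}\cdot n$.
\end{proof}

\begin{lemma}\label{l:descend}
If $\|T\|>0$ and $n\geq1$ then $T\to_{n}T'$ for some $T'$ with $o(T')<o(T)$.
\end{lemma}
\begin{proof}
We use induction on the level.
If $T$ has no active child, take $T'=T^{-}$.
Otherwise, let $U_{1},\ldots,U_{r}$ be the active children, and choose $U_{i}\to_{n}U'_{i}$ with $o(U'_{i})<o(U_{i})$.
Let $T'$ consist of $U'_{1},\ldots,U'_{r}$, then $n$ ticks, then the entries of $T^{-}$.
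The old children keep the weights they have in $T^{-}$, and the new ones have weight $\|T^{-}\|+n$.
So $T\to_{n}T'$.

Let $\delta'=\max_{i}o(U'_{i})$, and let $\delta$ be as in~(\ref{e:last}).
Then $\delta'<\delta\leq\eta_{k}(T^{-})$ for all $k\leq\|T^{-}\|$.
Hence $o(T')=o(T^{-})+\omega^{\delta'}\cdot n<o(T)$.
\end{proof}

Let $I_{0}=(\bullet)$ and $I_{d+1}=(I_{d},\bullet)$.
Then $o(I_{\ell+2})=\omega^{\eo(\ell)}$.
A {\em battle of order $\ell$}\/ is a sequence $(T_{0},n_{0}),\ldots,(T_{m},n_{m})$ of hydras of level $\ell+2$ and integers such that
\begin{itemize}
\item $T_{0}=I_{\ell+2}$, $n_{0}=\ell+2$ and $\|T_{m}\|=0$,
\item $T_{i}\to_{n_{i}}T_{i+1}$ and $n_{i}<n_{i+1}$ for all $i<m$.
\end{itemize}

\begin{lemma}\label{l:battle}
For every $\ell$ there is a battle of order $\ell$.
In every such battle, $n_{m}>F_{\eo}(\ell)$.
\end{lemma}
\begin{proof}
Existence follows from Lemma~\ref{l:descend} and the well-foundedness of $\eo$.

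Given a battle, we prove by downward induction on $i$ that
$$\text{if }\beta\leq o(T_{i}),\ c(\beta)<n_{i}\text{ and }y+2\leq n_{i},\text{ then }H^{\beta}(y)<n_{m}.$$
This is clear for $\beta=0$.
If $\beta>0$ then $i<m$.
Let $(\beta',y')$ be $(\beta-1,y+1)$ if $\beta$ is a successor, and $(\beta(y),y)$ if it is a limit.
Then $H^{\beta'}(y')=H^{\beta}(y)$, $\beta'<o(T_{i})$ and $c(\beta')\leq\max(c(\beta),y+1)<n_{i}$.
By Lemmas~\ref{l:norm} and~\ref{l:slow}, $\beta'\leq o(T_{i})[n_{i}]\leq o(T_{i+1})$.
Since $y'+2\leq n_{i+1}$, the induction hypothesis applies.

Take $i=0$, $\beta=\omega^{\eo(\ell)}$ and $y=\ell$.
Here $c(\beta)=1$, and by (F1), $H^{\beta}(\ell)=F_{\eo(\ell)}(\ell)=F_{\eo}(\ell)$.
\end{proof}

We write hydras as words, using three letters $\mathsf{l}_{d},\mathsf{t}_{d},\mathsf{r}_{d}$ for each level $d$.
For $T$ of level $d$, $\code(T)$ consists of $\mathsf{l}_{d}$, the codes of the entries of $T$, and $\mathsf{r}_{d}$, a tick being written $\mathsf{t}_{d}$.
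For each $d$, the codes of hydras of level $d$ form a regular language.
A set of positions, not necessarily an interval, {\em codes}\/ $T$ if its letters, read in order, form $\code(T)$.

\begin{lemma}\label{l:express}
From $d$ one can compute, primitive recursively, two conditions $\Emb_{d}(X,Y)$ and $\Step_{d}(X,N,Y)$ with the following properties.
Suppose that $X$ and $Y$ code hydras $T$ and $T'$ of level $d$, and that $X$ lies before $Y$.
\begin{enumerate}
\item $\Emb_{d}(X,Y)$ holds iff $T\preccurlyeq T'$.
\item If $N\neq\emptyset$ lies between $X$ and $Y$, then $\Step_{d}(X,N,Y)$ holds iff $T\to_{|N|}T'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The following sets are MSO-definable:
\begin{itemize}
\item $\tk(X)$, the positions of $X$ carrying $\mathsf{t}_{d}$,
\item $\tk(Y,Y')$, the positions of $\tk(Y)$ lying after $Y'$,
\item $X^{-}$, the set $X$ without the first element of $\tk(X)$,
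\item $\mathtt{ch}(X)$ and $\mathtt{act}(X)$, the first positions of the codes of the children, respectively the active children, of the hydra coded by $X$.
\end{itemize}
For $d>0$, let $\kappa$ be the MSO formula making two statements.
First, $X'$ is the part of $X$ up to and including its first $\mathsf{r}_{d-1}$.
Second, $Y'$ is the part of $Y$ from one of its letters $\mathsf{l}_{d-1}$ to its next $\mathsf{r}_{d-1}$, both included.
Put
\begin{align*}
&\Emb_{d}(X,Y)=\tk(X)\trianglelefteq\tk(Y)\ \wedge\\
&\quad[\mathtt{ch}(X)]\,\exists X'\exists Y'\big(\kappa\wedge\tk(X)\trianglelefteq\tk(Y,Y')\wedge\Emb_{d-1}(X',Y')\big),\\[4pt]
&\Step_{d}(X,N,Y)=\tk(X)\neq\emptyset\ \wedge\ \Emb_{d}(X^{-},Y)\ \wedge\\
&\quad[\mathtt{act}(X)]\,\exists X'\exists Y'\big(\kappa\wedge(\tk(X^{-})\cup N)\trianglelefteq\tk(Y,Y')\wedge\Step_{d-1}(X',N,Y')\big).
\end{align*}
For $d=0$, the last conjunct of each condition is omitted.

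Consider the suffix starting at the code of a child $U$ of $T$.
It contains all of $N$ and $Y$.
In it, $\kappa$ says that $X'$ is the code of $U$ and that $Y'$ is the code of some child $U'$ of $T'$.
Also, $|\tk(Y,Y')|$ is the weight of $U'$, and $|\tk(X)|$, computed in this suffix, is the weight of $U$.
If $U$ is active then the suffix contains all ticks of $T$, so $|\tk(X^{-})\cup N|=\|T^{-}\|+|N|$.
Thus the two conditions transcribe the definitions of $\preccurlyeq$ and $\to_{n}$, and the lemma follows by induction on $d$.
\end{proof}

\section{Counter machines}\label{s:machines}

A {\em counter machine}\/ $M$ has counters numbered $1,\ldots,r$ and finitely many states, including an initial state $q_{0}$ and a halting state.
Each non-halting state has one instruction, of one of two forms:
\begin{itemize}
\item increment counter $i$ and go to $q'$,
\item if counter $i$ is zero go to $q'$, else decrement it and go to $q''$.
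\end{itemize}
The machine starts in $q_{0}$ with all counters zero.
It is {\em $K$-halting}\/ if it halts and the sum of its counters never exceeds $K$.
It is {\em divergent}\/ if this sum is unbounded.

To cope with errors, we simulate $M$ repeatedly on a shrinking budget.
This idea is borrowed from Mayr~\cite{Mayr} and from Demri and Lazi\'{c}~\cite{DL}.

A {\em snapshot}\/ is a tuple $(q,c_{0},c_{1},\ldots,c_{r})$, where $q$ is a state, $c_{1},\ldots,c_{r}$ are counter values and $c_{0}\in\N$ is a reserve.
Its {\em total}\/ is $t=c_{0}+\cdots+c_{r}$.
Its {\em successor}\/ is obtained by executing the instruction of $q$, an increment taking one unit from the reserve and a decrement returning one.
There are two exceptions.
\begin{itemize}
\item If $q$ is the halting state, there is no successor.
\item If the instruction is an increment and $c_{0}=0$, the successor is $(q_{0},t-1,0,\ldots,0)$ when $t>0$, and there is none when $t=0$.
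This step is a {\em reset}.
\end{itemize}
A reset lowers the total by $1$, and all other steps preserve it.

A {\em countdown}\/ is a finite nonempty sequence of snapshots such that
\begin{itemize}
\item each snapshot except the last has a successor, and the next snapshot has the state of that successor and componentwise at least its numbers,
\item the last snapshot has total $0$.
\end{itemize}

\begin{lemma}\label{l:countdown}
If $M$ is divergent then there are countdowns starting with any prescribed total.
If $M$ is $K$-halting and $K\geq1$ then no countdown starts with a total greater than $K$.
\end{lemma}
\begin{proof}
Let $M$ be divergent and $t>0$.
From $(q_{0},t,0,\ldots,0)$, exact successors follow the run of $M$ until an increment finds the reserve empty.
They then lead to $(q_{0},t-1,0,\ldots,0)$.
Repeating this gives a countdown.

Let $M$ be $K$-halting, and suppose that a countdown starts with a total greater than $K$.
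Consider its last snapshot of total greater than $K$.
Totals drop only at resets, and by at most $1$, so the next snapshot is exactly $(q_{0},K,0,\ldots,0)$.
All later totals are at most $K$.

From there, the countdown follows the run of $M$ exactly, with total $K$.
Indeed, a snapshot of total $K\geq1$ is not the last one.
No reset occurs, because the run of $M$ never needs more than $K$ units.
And any excess over the exact successor would make the total greater than $K$.
So the countdown reaches the halting state at a snapshot that is not the last and has no successor.
This is impossible.
\end{proof}

\begin{lemma}\label{l:main}
There is a primitive recursive function sending each counter machine $M$ and each $\ell\in\N$ to a formula $A_{M,\ell}$ such that
\begin{enumerate}
\item if $M$ is divergent then $A_{M,\ell}\notin\LG$,
\item if $M$ is $F_{\eo}(\ell)$-halting then $A_{M,\ell}\in\Lf$,
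\item every finite linear frame refuting $A_{M,\ell}$ has more than $F_{\eo}(\ell)$ worlds.
\end{enumerate}
\end{lemma}
\begin{proof}
Write a snapshot as the word $q\,\mathsf{k}_{0}^{c_{0}}\cdots\mathsf{k}_{r}^{c_{r}}$, and take one more letter $\mathsf{n}$.
A {\em record}\/ is a word
$$\code(T_{0})\,\mathsf{n}^{n_{0}}\cdots\code(T_{m})\,\mathsf{n}^{n_{m}}\ \sigma_{0}\cdots\sigma_{h},$$
where the pairs $(T_{i},n_{i})$ form a battle of order $\ell$, the snapshots $\sigma_{j}$ form a countdown, and the total of $\sigma_{0}$ is at least $n_{m}$.
Being a record is expressed by the conjunction $\theta$ of the following conditions.
\begin{itemize}
\item An MSO sentence says that the word has the displayed shape, with hydras of level $\ell+2$ and all $n_{i}\geq1$.
It also says that $T_{0}=I_{\ell+2}$, $n_{0}=\ell+2$, $\|T_{m}\|=0$ and $\sigma_{h}$ has total $0$.
\item In the suffix starting at each $\code(T_{i})$ with $i<m$, let $X,N,Y,N'$ be the first four blocks.
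We require $\Step_{\ell+2}(X,N,Y)$ and $N\trianglelefteq N'\setminus\{\min N'\}$.
By Lemma~\ref{l:express}, this means $T_{i}\to_{n_{i}}T_{i+1}$ and $n_{i}<n_{i+1}$.
\item The last block of $\mathsf{n}$'s is $\trianglelefteq$ the set of $\mathsf{k}$-positions of $\sigma_{0}$.
\item In the suffix starting at each $\sigma_{j}$ with $j<h$, we distinguish cases according to the state of $\sigma_{j}$ and to which of its numbers are zero.
We exclude the cases without a successor, and in the others we prescribe the next state.
Each number $c'_{i}$ of $\sigma_{j+1}$ must then be at least $0$, $c_{i}$, $c_{i}-1$, $c_{i}+1$ or $t-1$, according to the case.
Each nontrivial such inequality is an instance of $\trianglelefteq$, where one of the two sets may be required to be nonempty and then loses its first position.
\end{itemize}
The condition $\theta$ depends primitive recursively on $M$ and $\ell$.
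Let $A_{M,\ell}=A_{\theta}$.

By Lemmas~\ref{l:battle} and~\ref{l:countdown}, a record exists if $M$ is divergent, and none exists if $M$ is $F_{\eo}(\ell)$-halting.
Every record has length at least $n_{m}>F_{\eo}(\ell)$.
The three items now follow from Lemma~\ref{l:reduction}.
\end{proof}

\section{Decidability and lower bounds}\label{s:results}

\begin{proposition}[Finite Frame Property]\label{p:ffp}
A formula belongs to $\LG$ if and only if it is valid in all finite Noetherian linear frames.
In particular, $\LIK4\subseteq\Lf\subseteq\LG$.
\end{proposition}
\begin{proof}
Combine Lemmas~\ref{l:select} and~\ref{l:goodmodel}.
\end{proof}

\begin{proposition}[Decidability]\label{p:dec}
$\LG$ is decidable.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:goodmodel} and~\ref{l:select}, $A\notin\LG$ exactly when some good word omits $A$.
Apply Lemma~\ref{l:decide}.
\end{proof}

\begin{proposition}[Size of Countermodels]\label{p:size}
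There is a primitive recursive sequence of formulas $A_{\ell}\notin\LG$ such that every finite linear frame refuting $A_{\ell}$ has more than $F_{\eo}(\ell)$ worlds.
Consequently, no computable function of the length of a formula that is provably total in Peano arithmetic bounds the size of smallest finite linear countermodels for the formulas outside $\LG$.
\end{proposition}
\begin{proof}
Let $M$ increment a counter for ever, put $A_{\ell}=A_{M,\ell}$ and apply Lemma~\ref{l:main}.
By (F4) and (F2), a provably total bound applied to the length of $A_{\ell}$ would be at most $F_{\eo}(\ell)$ for large $\ell$.
\end{proof}

\begin{proposition}[Hardness]\label{p:hard}
Every set $\mathbf{L}$ of formulas with $\Lf\subseteq\mathbf{L}\subseteq\LG$ is $\mathbf{F}_{\eo}$-hard.
\end{proposition}
\begin{proof}
Consider a Turing machine deciding a problem in time $F_{\eo}(p(n))$, with $p\in\Fless$ and $p(n)\geq n$.
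From an input $z$, the usual simulation~\cite{Minsky} gives a counter machine $M_{z}$ that loads $z$ and imitates the Turing machine.
Let it halt on acceptance, and increment a counter for ever on rejection.

In the first case, the sum of its counters is bounded by an elementary function of $F_{\eo}(p(|z|))$.
By (F3), $M_{z}$ is then $F_{\eo}(p'(|z|))$-halting, for some $p'\in\Fless$ independent of $z$.
In the second case, $M_{z}$ is divergent.
By Lemma~\ref{l:main}, $z$ is accepted iff $A_{M_{z},p'(|z|)}\in\mathbf{L}$.
This reduction belongs to $\Fless$.
\end{proof}

\begin{proposition}[Unprovability of Termination]\label{p:pa}
Let $\Lf\subseteq\mathbf{L}\subseteq\LG$, and let $D$ be a Turing machine deciding $\mathbf{L}$.
Then Peano arithmetic does not prove that $D$ halts on all inputs.
\end{proposition}
\begin{proof}
Otherwise, the running time of $D$ belongs to $\Fless$, by (F4).
For $e\in\N$, let $M_{e}$ be a counter machine that simulates the Turing machine with code $e$ on input $e$, and counts the simulated steps in an extra counter.
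If that computation is infinite, $M_{e}$ is divergent.
If it halts, so does $M_{e}$, with counters bounded by a primitive recursive function of $e$ and of the halting time.

Let $D'$ be the machine that, on input $e$, computes $A_{M_{e},e}$, runs $D$ on it, and halts exactly when $D$ rejects.
On the inputs where it halts, its running time is bounded by a function in $\Fless$.
By adding unreachable states, we obtain arbitrarily large codes $e$ of machines with the same computations as $D'$.
Take such an $e$ large enough that, by (F2), $M_{e}$ is $F_{\eo}(e)$-halting if $D'$ halts on $e$.

We apply Lemma~\ref{l:main}.
If $D'$ halts on $e$ then $A_{M_{e},e}\in\mathbf{L}$, so $D$ accepts and $D'$ does not halt.
If $D'$ does not halt on $e$ then $A_{M_{e},e}\notin\mathbf{L}$, so $D$ rejects and $D'$ halts.
Both cases are contradictory.
\end{proof}

We leave open whether $\LG$ belongs to $\mathbf{F}_{\eo}$, and whether $\Lf$ is decidable.

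\end{document}
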